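# Trust at an Additive Price: Near-Optimal Private Personalized Retrieval from Adaptive Malicious Edge Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study personalized content retrieval from $N$ edge nodes (ENs), each offering $P$ contents to $U$ registered users over $T$ rounds. An adversary who sees the entire past chooses the order of arrivals, controls any subset of the users, and sets the rewards. It obeys one restriction: there are $k$ unknown honest ENs among which each honest user has a content whose expected reward never falls below an unknown fixed level. Regret is measured against these levels. Treating every content of every EN as an arm gives regret $\tilde O(\sqrt{NPUT})$. Given $k$, $T$ and a trusted aggregator, our algorithm has expected regret $\tilde O(\sqrt{kP(U+N+N/\varepsilon)T})$ under user-level $\varepsilon$-joint differential privacy. For $kP\ge2$, the smallest of these two rates and $T$ is minimax optimal up to logarithmic factors. Hence, once $U\ge N+N/\varepsilon$, privacy and not knowing whom to trust together cost only logarithmic factors. We also show that the additive rate is unattainable if the honest levels may drift arbitrarily, even along paths fixed in advance.**

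***Index Terms*—Edge computing, trust evaluation, differential privacy, multi-armed bandits, adaptive adversaries, minimax regret.**

## I. Introduction

An edge network has to learn which multimedia content (MC) suits each user, and it has to do so through ENs that may cheat. Zhou, Wang, Xu and Wu [1] asked for a retrieval system that is accurate, private and trustworthy at once. Their attack model includes ENs that serve good MCs for a while to attract users and bad ones afterwards. They combine contextual bandits, private aggregation and a trust value computed from past satisfaction. No guarantee against such ENs is proved for the trust value, and the regret bounds contain no term for them. This leaves a basic question: *how much regret does it cost not to know whom to trust?*

The immediate answer is a multiplicative factor. Each user can run an adversarial bandit algorithm [2] over all $NP$ options, with total regret $\tilde O(\sqrt{NPUT})$. If $k$ honest ENs were identified in advance, the regret against them would be $\tilde O(\sqrt{kPUT})$. A trust mechanism ought to close this gap by letting users share what they discover.

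Personalization and adaptivity make sharing difficult. Tastes are unrelated, so an honest EN may have a poor average rating, and a user does not know what reward to expect. Malicious ENs can collude against individual users. They can also serve perfectly the few users who have found an honest EN, so that it never looks better than its competitors, while cheating everyone else. Finally, privacy limits each user's influence on the scores, and the attacker can try to exhaust that influence early.

We show that the gap can nevertheless be closed. A user treats each trial of an MC as a *promise* to deliver slightly more than the user is currently promised. It *endorses* an EN whose promise remains unbroken for long enough, and ENs are tried in proportion to their endorsements. Whether an honest promise is kept does not depend on any other EN. The main work is to schedule a polylogarithmic number of endorsements per user so that the attacker can neither exhaust nor outrun them.

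Our contributions are as follows.

1) Assuming fixed honest service levels (Assumption 1), known $k$ and $T$, and a trusted aggregator, we obtain expected regret $\tilde O(\sqrt{kP(U+N+N/\varepsilon)T})$ with user-level joint differential privacy (Theorems 1 and 2). No honest majority of ENs or users is needed.
2) For $kP\ge2$ we determine the minimax regret in $N,P,U,k,\varepsilon$ and $T$, up to logarithmic factors (Theorem 3).
3) We prove that with arbitrarily drifting honest levels, adaptive malicious ENs force polynomially larger regret (Theorem 4).
4) For Lipschitz contexts and MCs, as in [1], we remove $N$ and $\varepsilon$ from the leading term of the regret, apart from logarithms (Theorem 5).

Section II discusses related works and Section III gives the model. Section IV presents and analyzes the algorithm. Section V proves the lower bounds, Section VI treats continuous contexts, and Section VII concludes.

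## II. Related Works

*Robust bandits and model selection.* Bounds for corrupted bandits [3] grow with the total corruption, which here can be linear in $T$. One can also run a learner for each EN under a master algorithm [4], but the general guarantee multiplies the base regret by a power of $N$.

*Multi-user bandits.* The closest rates come from models in which arms do not react to the learner. Azizi *et al.* [5] compete with the best small set of arms over $U$ consecutive tasks. Unless the optimal arms can be identified within each task, their bound has a term of order at least $TU^{-1/3}$. Pal *et al.* [6] obtain regret additive in the numbers of users and arms for a few latent clusters. They assume stochastic rewards on all arms, uniform arrivals and incoherence. Zheng *et al.* [7] track a small set of recurring arms under sparse losses.

*Provable reputation systems.* Awerbuch and Kleinberg [8] allow dishonest users and changing resources, for a coalition of honest users with common tastes. Christiano [9] studies reputation in pairwise interactions. Awerbuch *et al.* [10] mix random probes with other users' recommendations, so that good objects spread like an epidemic. We borrow this idea. In their model one probe reveals whether an object is good, whereas here no amount of good service proves that an EN is honest. Our promises resemble the bids in the strategic-arm mechanism of [11] and the play-until-failure rules for infinitely many arms [12].

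*Privacy.* We use joint differential privacy [13], because hiding a context from its own recommendation forces linear regret [14]. Our privacy proof is the billboard argument [15] applied to the binary tree mechanism [16], [17], which [1] also uses. Theorem 4 adapts the multi-scale noise of Dekel *et al.* [18].

To our knowledge, no earlier bound is additive in users and providers when tastes are unrelated and the providers are adaptive.

## III. Problem Formulation

### A. System Model

There are $N$ ENs with $P$ MCs each. An *arm* is a pair in $[N]\times[P]$, and $e(a)$ denotes the EN of arm $a$. There are $U$ registered users, each running a learner on its own device. A *trusted third party* (TTP) receives endorsements from users and publishes trust scores. An EN that a user cannot reach is modelled as giving that user reward $0$.

### B. System Workflow

The horizon $T\ge2$ and the round number are public. In round $t$:

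1) The TTP publishes a distribution $q_t$ over ENs.
2) The adversary selects an honest user $u_t$, or leaves the round idle.
3) The user tosses its coins and plays an arm.
4) The adversary selects a distribution on $[0,1]$, from which the user's reward $r_t$ is drawn.
5) Any user may send endorsements to the TTP.

### C. Attack Model

The adversary sees everything that has already happened, including all internal states, past coins and the arm just played. It controls the endorsements of a fixed, unknown set of malicious users, who are counted in $U$. Its only restriction is the following.

*Assumption 1 (Fixed honest service levels):* There is a set $D$ of at most $k\le N$ ENs, and for each honest user $u$ an arm $a_u$ with $e(a_u)\in D$ and a level $\mu_u\in[0,1]$, such that the reward distribution has mean at least $\mu_u$ whenever $u$ plays $a_u$. These objects are fixed in advance and unknown to the algorithm.

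For example, the ENs in $D$ may give stochastic rewards with arbitrary user-dependent means. Then $a_u$ can be the best MC for $u$ in $D$, and $\mu_u$ its mean.

### D. Performance Metric

The regret, summed over non-idle rounds, is
$$R=\sum_t(\mu_{u_t}-r_t).$$

For privacy, the *data* of a user consist of its arrival rounds and a table giving the reward of every arm in each of them. An algorithm is *$\varepsilon$-jointly differentially private* ($\varepsilon$-JDP) if replacing all data of one user changes, by a factor of at most $e^\varepsilon$, the probability of every event concerning the published scores and the other users' plays. This does not hide from an EN the requests that it serves itself. We write $\varepsilon=\infty$ for no privacy requirement. The notation $\tilde O$ hides powers of $\log(NT)$.

## IV. Proposed Algorithm

We call the algorithm SPE (Stacked Promises with Endorsements). It has a trial rate $\gamma\in(0,1]$ and uses the constants
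$$H=\lceil\log_2T\rceil+1,\quad L=3\ln(2NT),\quad W=2H^2,\quad Q=\lceil56\sqrt H\rceil,$$
$$J=QWH^3,\qquad A=L+\frac{2JH^2L}{\varepsilon},\qquad M=3NA+UJ.$$
For each *scale* $\ell\in\{1,\dots,H\}$ let $\delta_\ell=2^{-\ell}$. Note that $\sum_\ell\delta_\ell<1$.

### A. Algorithm Description of SPE

Each user keeps a stack of *promises*, initially empty. A promise consists of an arm, a price and a balance. Let $\tau_t$ be the price of the top promise of $u_t$ at the start of round $t$, or $0$ if the stack is empty.

> **Algorithm 1: SPE at the arriving user in round $t$**
>
> 1. Choose scale $\ell$ with probability $\gamma\delta_\ell$, and no scale with the remaining probability.
> 2. If $\ell$ was chosen and $\tau_t+\delta_\ell\le1$, draw an EN from $q_t$ and one of its MCs uniformly. Push a promise with this arm, price $\tau_t+\delta_\ell$ and balance $L/\delta_\ell$.
> 3. If the stack is empty, play any arm. Otherwise play the arm of the top promise and add $r_t$ minus its price to its balance.
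> 4. If that balance is now negative, remove the promise.

Prices increase up the stack. A promise is removed only when its own balance becomes negative, so being outbid does not harm it. The rule for sending endorsements is given in Section IV-C.

### B. Differentially Private Framework

A dyadic interval is a set $\{m2^j+1,\dots,(m+1)2^j\}$ with integers $m,j\ge0$. Each round lies in at most $H$ dyadic subintervals of $[T]$, and each prefix of $[T]$ is a disjoint union of at most $H$ of them.

> **Algorithm 2: Trust scores at the TTP**
>
> 1. Accept only the first $J$ endorsements of each user.
> 2. At the end of each dyadic interval, record for every EN the number of accepted endorsements in that interval, plus independent Laplace noise of scale $b=2JH/\varepsilon$.
> 3. In round $t$, let $\tilde Z_i(t)$ be the sum of the records of EN $i$ over the binary decomposition of $[t-1]$.
> 4. Publish $q_t(i)\propto\max\{1,\tilde Z_i(t)+2A\}$.

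*Theorem 1:* SPE is $\varepsilon$-JDP.

*Proof:* Fix the coins of all users and a value $y$ of the vector of all records. A user's plays and endorsements are determined by its own data, its coins and the earlier records. Let $s_{i,I}(y)$ be the resulting true count for EN $i$ and interval $I$. By the chain rule, the density of the records at $y$ is
$$\prod_{i,I}\frac1{2b}\exp\left(-\frac{|y_{i,I}-s_{i,I}(y)|}{b}\right).$$
For fixed $y$, replacing the data of $u$ changes only the endorsements of $u$. At most $J$ are accepted under either input, so the counts change by at most $2JH$ in total. The density therefore changes by a factor of at most $e^\varepsilon$. The scores and the other users' plays are functions of $y$ and of those users' data and coins. Averaging over the coins completes the proof. ∎

### C. Trust Mechanism Design

Each user runs the following bookkeeping separately.

*Bands.* The bands of scale $\ell$ are the intervals $[m\delta_\ell,(m+1)\delta_\ell)$ for integers $m\ge0$. An arrival in round $t$ counts, at every scale, as one *visit* to the band containing $\tau_t$.

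*Classes and batches.* The successive visits to a band are divided into classes $j=0,1,\dots$. Class $j$ consists of $W$ consecutive *batches* of $2^j$ visits each. Thus class $j$ starts after $W(2^j-1)$ visits, and only classes $j<H$ occur.

*Admission.* For each scale and class $j$, the first $Q$ bands of that scale to enter class $j$ are admitted to it, and later bands are refused. A visit is *admitted* if its band is admitted to its class, and *refused* otherwise.

*Deadlines.* A visit in round $t$, whose batch began in round $s\le t$, has deadline $2t-s$.

*Endorsement rule.* Suppose a promise of scale $\ell$ is pushed in round $t$, and the scale-$\ell$ visit of that round is admitted. If the promise is still on the stack at the end of that visit's deadline round, the user then endorses its EN.

Admission and deadline are both determined before the promise is drawn. The adversary therefore cannot alter them after seeing that an honest EN was chosen.

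*Lemma 1:* An honest user sends at most $J$ endorsements, so all of them are accepted.

*Proof:* Consider a batch that began in round $s$, and suppose its visit in round $t$ leads to an endorsement. The promise has price $\tau_t+\delta_\ell$, which lies above the band, and it stays on the stack through round $2t-s$. Any later visit to the band is thus in a round $t'>2t-s$, so $t'-s+1\ge2(t-s+1)$. These numbers lie in $[1,T]$, so a batch produces at most $H$ endorsements. There are $H$ scales, at most $H$ classes, at most $Q$ admitted bands for each scale and class, and $W$ batches for each such band and class. ∎

### D. Regret Analysis

Assumption 1 holds throughout this subsection. We first show that users collect nearly the prices they are promised, whatever the ENs do.

*Lemma 2:* $\mathbb E\sum_t(\tau_t-r_t)\le2\gamma HLT$.

*Proof:* The promise played in round $t$ has price at least $\tau_t$. If none is played, then $\tau_t=0\le r_t$. A balance starts at $L/\delta_\ell$ and never falls below $-1$. So over the rounds in which one promise is played, price minus reward sums to at most $L/\delta_\ell+1$. The promise pushed in any one round contributes in expectation at most $\sum_\ell\gamma\delta_\ell(L/\delta_\ell+1)\le2\gamma HL$. ∎

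It remains to bound $\sum_t(\mu_{u_t}-\tau_t)$. We need three definitions, which are used only in the analysis.

*Critical visits.* A band $[m\delta_\ell,(m+1)\delta_\ell)$ of user $u$ is *critical* if
$$3\delta_\ell\le\mu_u-m\delta_\ell<7\delta_\ell.$$
Each scale has at most four critical bands. Visits to them are called critical and have *weight* $\delta_\ell$. A scale-$\ell$ promise is *safe* if its arm is $a_u$ and it is pushed when the scale-$\ell$ visit is critical. At such a visit $\tau_t+\delta_\ell\le\mu_u-\delta_\ell$, so in particular the test in step 2 of Algorithm 1 is passed.

*Stages.* Let $z_i(t)$ be the number of endorsements of EN $i$ sent by honest users before round $t$. The *stage* of $i$ is
$$\sigma_i(t)=\lfloor\log_2(1+z_i(t)/A)\rfloor.$$
At most one promise is pushed per round, so $z_i(t)<T$ and $0\le\sigma_i(t)<H$. Each stage occupies an interval of rounds.

*Useful visits.* Consider a critical visit of $u$ in round $t$, and let $t'$ be the last round of the stage of $e(a_u)$ that contains $t$. The visit is *late* if its deadline is at least $t'$. It is *useful* if it is admitted and not late. Let $S_u$ be the total weight of the useful visits of $u$.

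The next lemma holds on every run. It shows that the attacker cannot keep prices low on average without creating useful visits.

*Lemma 3:* For every honest user $u$,
$$\sum_{t:u_t=u}(\mu_u-\tau_t)\le24S_u+144W+4.$$

*Proof:* All sums over rounds are over the arrivals of $u$. Put
$$R^+=\sum_t(\mu_u-\tau_t)_+,\qquad V=\sum_t|\mu_u-\tau_t|,$$
and let $C$ be the total weight of the critical visits of $u$.

*Step 1: Shortfalls produce critical visits.* If $\mu_u-\tau_t\ge3\delta_H$, some scale satisfies $3\delta_\ell\le\mu_u-\tau_t<6\delta_\ell$, and its visit is critical. The other rounds contribute at most $3\delta_HT\le2$ to $R^+$. Hence
$$R^+\le6C+2.\tag{1}$$

*Step 2: Late visits.* Fix a critical band with $n$ visits in total, and fix a round $t'$. Suppose a batch that began in round $s$ contains a visit $t$ with $t\le t'\le2t-s$. Then $t'-t\le(t'-s)/2$. Every later batch begins in a round $s'\ge t+1$, so
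$$t'-s'+1<(t'-s+1)/2.$$
For batches containing such a visit, $t'-s+1$ lies in $[1,T]$. There are therefore at most $H$ of them.

Only the at most $H$ stage endpoints of $e(a_u)$ matter as values of $t'$. So the band's late visits lie in at most $H^2$ batches. If the band enters class $j$, then $n>W(2^j-1)$, so each batch has at most $1+n/W$ visits. The band thus has at most $H^2(1+n/W)=(W+n)/2$ late visits. Summing with weights over the critical bands gives
$$\text{weight of late visits}\le C/2+2W.\tag{2}$$

*Step 3: Refused visits.* Fix a scale at which some critical visit is refused, and write $\delta=\delta_\ell$. Let $j$ be the largest class of such a visit, and put $x=W(2^j-1)$. The number of refused critical visits at this scale is at most
$$4W(2^{j+1}-1)=8x+4W.$$
Since a band was refused, $Q$ bands entered class $j$, and each has more than $x$ visits. At most $Q/4+2\le Q/2$ bands meet the interval $(\mu_u-Q\delta/8,\ \mu_u+Q\delta/8)$. The remaining admitted bands give
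$$V\ge\frac Q2\cdot x\cdot\frac{Q\delta}8.$$
The refused critical visits at this scale therefore weigh at most $128V/Q^2+4W\delta$. As $Q^2\ge3072H$, summing over scales gives
$$\text{weight of refused critical visits}\le V/24+4W.\tag{3}$$

*Step 4: Combination.* By (2) and (3), $C\le S_u+C/2+V/24+6W$. Equivalently, $C\le2S_u+V/12+12W$. By (1),
$$\sum_t(\mu_u-\tau_t)=2R^+-V\le12C+4-V\le24S_u+144W+4.\qquad∎$$

Useful visits raise the scores of honest ENs at a rate proportional to those scores. They therefore cannot be numerous.

*Lemma 4:* With probability at least $1-1/T$,
$$\sum_uS_u\le6kHMP/\gamma.$$

*Proof:* We use three events.

*(a) No safe promise is ever removed.* Each time a safe promise with price $p$ and $\delta=\delta_\ell$ is played, the increment $r_t-p$ has conditional mean at least $\delta$ and lies in an interval of length one. By Hoeffding's lemma, the conditional mean of $e^{-8\delta(r_t-p)}$ is at most $e^{-8\delta^2+(8\delta)^2/8}=1$. By the maximal inequality for nonnegative supermartingales, the increments ever sum to less than $-L/\delta$ with probability at most $e^{-8L}$. So (a) fails with probability at most $Te^{-8L}$.

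*(b) Every Laplace variable has magnitude at most $bL$.* This fails with probability at most $2NTe^{-L}$. On (b), each $\tilde Z_i(t)$ is within $HbL\le A$ of the true number of accepted endorsements. These numbers sum to at most $UJ$, and the number for EN $i$ is at least $z_i(t)$ by Lemma 1. Hence
$$q_t(i)\ge\frac{A+z_i(t)}M\ge\frac{2^{\sigma_i(t)}A}M.\tag{4}$$

*(c) Safe promises are drawn often enough.* Fix $i\in D$, $0\le\sigma<H$ and $t'\in[T]$. If $e(a_{u_t})=i$ and $\sigma_i(t)=\sigma$, let $\mathcal E_t$ be the set of scales whose visit in round $t$ is critical, is admitted, and has deadline less than $t'$. In all other rounds let $\mathcal E_t$ be empty. This set is determined before the user's coins are tossed in round $t$.

Let $X_t$ indicate that a promise with arm $a_{u_t}$ and a scale in $\mathcal E_t$ is pushed. Its conditional mean is
$$p_t=\frac{\gamma\,q_t(i)}P\sum_{\ell\in\mathcal E_t}\delta_\ell.$$
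The conditional mean of $e^{-X_t}$ is $1-(1-1/e)p_t\le e^{-p_t/2}$. By Markov's inequality applied to $\exp\sum_t(p_t/2-X_t)$, with probability at least $1-e^{-L}$,
$$\sum_tp_t\le2\sum_tX_t+2L.\tag{5}$$
Event (c) is that (5) holds for all triples $(i,\sigma,t')$. It fails with probability at most $kHTe^{-L}$.

Since $H\le T$, the three failure probabilities sum to at most $4NT^2e^{-L}\le1/T$. Suppose all three events hold. Take $i\in D$, a stage $\sigma$ that occurs for $i$, and its actual last round $t'$. Then
$$S_{i,\sigma}=\sum_t\sum_{\ell\in\mathcal E_t}\delta_\ell$$
is the weight of the useful visits made during this stage by users with $e(a_u)=i$.

Each promise counted by $X_t$ is safe, so by (a) it leads to an endorsement of $i$ before round $t'$. Therefore $\sum_tX_t\le z_i(t')<2^{\sigma+1}A$. By (4), (5) and $L\le A$,
$$\frac{\gamma\,2^\sigma A}{MP}\,S_{i,\sigma}\le2^{\sigma+2}A+2L\le6\cdot2^\sigma A.$$
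Thus $S_{i,\sigma}\le6MP/\gamma$. There are at most $kH$ pairs $(i,\sigma)$. ∎

*Theorem 2:* Under Assumption 1, for every $\gamma\in(0,1]$, SPE satisfies
$$\mathbb ER\le2\gamma HLT+145\,kHMP/\gamma.$$
With $\gamma=\min\{1,\sqrt{kMP/(LT)}\}$,
$$\mathbb ER=O\left(\sqrt{kP\,(U+N+N/\varepsilon)\,T}\;\log^6(2NT)\right).$$

*Proof:* The sum $\sum_t(\mu_{u_t}-\tau_t)$ never exceeds $T$. Lemmas 3 and 4 therefore give
$$\mathbb E\sum_t(\mu_{u_t}-\tau_t)\le\frac{144kHMP}\gamma+U(144W+4)+1\le\frac{145kHMP}\gamma,\tag{6}$$
where we used $U(144W+5)\le UJ\le M$. Adding Lemma 2 proves the first bound.

The stated $\gamma$ gives $\mathbb ER\le147H\sqrt{LkMPT}$. When $\gamma=1$ this holds simply because $R\le T$. Finally, $H=O(L)$ and $M=O(UL^{5.5}+NL+NL^{8.5}/\varepsilon)$. ∎

*Remark 1:* Each user may instead run a separate noiseless copy of Algorithm 2 on its own endorsements and publish nothing. This is $0$-JDP. Apply (6) to each user with $k=U=1$ and $\varepsilon=\infty$, add Lemma 2, and tune $\gamma$. The total regret is $\tilde O(\sqrt{NPUT})$.

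## V. Lower Bounds

### A. Minimax Regret

*Theorem 3:* Let $kP\ge2$, $k\le N$, $\varepsilon\in(0,\infty]$, and
$$\rho=\min\left\{T,\ \sqrt{NPUT},\ \sqrt{kP(U+N+N/\varepsilon)T}\right\}.$$
Every $\varepsilon$-JDP algorithm, even a centralized one, has expected regret $\Omega(\rho)$ on some instance satisfying Assumption 1. By Theorem 2 and Remark 1, the minimax regret is therefore $\tilde\Theta(\rho)$.

*Proof:* We use the following standard estimate [2, Appendix A]. Suppose $K$ Bernoulli arms have mean $1/2$, except for a uniformly random special arm with mean $1/2+\Delta$, where $\Delta\le1/4$. In $n$ plays, any algorithm plays the special arm at most $n(1/K+2\Delta\sqrt{n/K})$ times in expectation. Additional arms known to have mean $1/2$ do not help, since they can be simulated. For $K\ge2$ and
$$\Delta=\tfrac1{20}\min\{1,\sqrt{K/n}\},$$
the estimate is at most $0.6n$.

Both instances below have $m\le T$ active honest users, each arriving $n=\lfloor T/m\rfloor$ times on a fixed schedule. Given the special arms, all table entries are independent Bernoulli variables. The arm $a_u$ is the special arm of $u$, and $\mu_u=1/2+\Delta$.

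*First instance.* Let $m=\min\{U,T\}$ and $D=[k]$. Give each user an independent special arm among the $K=kP$ arms of $D$. The other users' tables say nothing about it, so
$$\mathbb ER\ge0.4\Delta nm=\Omega(\min\{T,\sqrt{kPUT}\}).$$

*Second instance.* Let $g=1+\lfloor1/(10\varepsilon)\rfloor$ and $m=\min\{U,T,kg\}$. Divide the users into at most $k$ groups of size at most $g$. Each group shares a special arm, drawn independently among all $K=NP$ arms.

Fix a user $u$, and replace the tables of the other members of its group by fair coins. Then $u$ plays its special arm at most $0.6n$ times in expectation. Undoing the replacements one at a time multiplies this expectation by at most $e^{\varepsilon(g-1)}\le e^{0.1}$, by JDP. If $g=1$ there is nothing to undo. The true expectation is thus at most $0.7n$, and
$$\mathbb ER\ge0.3\Delta nm=\Omega(\min\{T,\sqrt{mNPT}\}).$$
Since $g\ge(1+1/\varepsilon)/11$, the larger of the two bounds is $\Omega(\rho)$. ∎

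*Remark 2:* The first instance reveals $D$ and makes no use of privacy. So for $U\ge N+N/\varepsilon$, SPE matches, up to logarithms, the best worst-case regret of a non-private learner that is told which ENs to trust.

### B. Drifting Honest Service

One might hope to let honest rewards follow any sequence fixed in advance. Adaptive malicious ENs rule this out.

*Theorem 4:* Let $n$ be a sufficiently large power of two, $N=U=100n^2$, $P=1$ and $T=100n^3$. For every algorithm, private or not, there is an instance with the following properties:

- All users are honest and arrive on a fixed schedule.
- Two honest ENs have reward sequences fixed in advance. For each user, one of the two is a best arm at all of that user's arrivals.
- The other ENs react only to past plays.
- The expected regret against these best arms is $\Omega(T^{11/12}/\log^{3/2}T)$.

By comparison, $\sqrt{(U+N)T}=O(T^{5/6})$.

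*Proof:* The users come one after another, with $n$ arrivals each. Put
$$h=\log_2n+1,\qquad s=\frac1{20\sqrt{h\ln T}},\qquad\Delta=\frac{s\,n^{-1/4}}{10\sqrt h}.$$
For each user $u$, draw a fair sign $\theta_u$ and independent $\xi_{u,I}\sim\mathcal N(0,s^2)$ for the dyadic intervals $I\subseteq[n]$. The baseline at its $v$th arrival is
$$x_{u,v}=\tfrac12+\sum_{I\ni v}\xi_{u,I}.$$

Choose a uniformly random ordered pair $(a,a')$ of distinct ENs. EN $a$ pays $x_{u,v}+\theta_u\Delta$, and EN $a'$ pays $x_{u,v}-\theta_u\Delta$. Every other EN pays $x_{u,v}$ until $u$ first plays $a$ or $a'$, and thereafter copies the one played first. Rewards are clipped to $[0,1]$, but we let the learner see the unclipped values, which can only help it. Call this law $\mathbb P_{aa'}$.

Let $\mathbb P'_{aa'}$ be the variant in which the other honest EN also copies the one played first. Let $\mathbb P_0$ be the law in which all ENs pay the baseline. Let $F$ be the event that no user plays both $a$ and $a'$, and at most $U/2$ users play either. The first two processes agree until some user plays both, so $\mathbb P_{aa'}(F)=\mathbb P'_{aa'}(F)$.

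Under $\mathbb P_0$ the plays are independent of the pair. Averaged over pairs, the expected number of users playing either EN is at most $2nU/N=2n$. Hence, on average,
$$\mathbb P_0(F^c)\le\frac{Un^2}{N^2}+\frac{2n}{U/2}\le0.05.$$

Next we compare the learner's observations under $\mathbb P_0$ and $\mathbb P'_{aa'}$. Condition on the history up to a user's first play of $a$ or $a'$, at its $v$th arrival. Whatever it plays afterwards, its remaining observations form a Gaussian vector under $\mathbb P_0$. Under $\mathbb P'_{aa'}$ they form the same vector shifted by $\pm\Delta\mathbf 1$, with a fair sign.

Let $\nu$ be the squared Mahalanobis length of this shift for the conditional covariance. By the chain rule, $\nu/2$ is the KL divergence between the laws of $x_u$ and $x_u+\Delta\mathbf 1_{\{v,\dots,n\}}$. This suffix is a disjoint union of at most $h$ dyadic intervals, so the shift can be produced by moving at most $h$ of the $\xi_{u,I}$ by $\Delta$. Data processing gives
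$$\nu\le h\Delta^2/s^2=n^{-1/2}/100.$$
With $Z$ standard normal, the KL divergence from the Gaussian to the symmetric mixture is
$$\mathbb E\left[\nu/2-\ln\cosh(\sqrt\nu Z)\right]\le\nu^2/4,$$
because $\ln\cosh y\ge y^2/2-y^4/12$. Summing over users and averaging over pairs, $\mathrm{KL}(\mathbb P_0\|\mathbb P'_{aa'})$ is at most $2n\cdot10^{-4}/(4n)$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $0.01$. Some pair therefore has $\mathbb P_{aa'}(F)\ge0.94$.

All baselines lie in $[1/4,3/4]$ except with probability at most $2T^{-11}$, and then nothing is clipped. The better honest EN is a best arm in every round, so regret is never negative. On $F$, without clipping, at least $U/2$ users lose $\Delta$ at every arrival. The expected regret is at least $0.45\Delta T$, which has the stated order. By averaging, we may fix the baselines and signs. ∎

## VI. Context-Aware Retrieval

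We now turn to continuous contexts and MC features, as in [1]. In each round the adversary chooses a context $c_t\in[0,1]^{d_c}$. The learner requests an MC $x\in[0,1]^{d_i}$ from one of the $N$ ENs. Each EN $i$ in an unknown set $D$ of known size $k$ gives expected reward $f_i(c_t,x)$, where $f_i$ is fixed and $1$-Lipschitz in the sup norm. The other ENs are unrestricted. The benchmark in round $t$ is $f^*(c_t)=\max_{i\in D,\,x}f_i(c_t,x)$.

*Theorem 5:* Let $d=d_c+d_i$ and $N_\varepsilon=N+N/\varepsilon$. In this setting, SPE run on a grid has expected regret
$$\tilde O\left(k^{\frac1{d+2}}T^{\frac{d+1}{d+2}}+(kN_\varepsilon)^{\frac1{d_i+2}}T^{\frac{d_i+1}{d_i+2}}\right).$$
Its published scores are $2\varepsilon$-differentially private with respect to the context and rewards of any one request.

*Proof:* Divide both cubes into cells of side $1/m$. The TTP runs one copy of Algorithm 1 for each of the $U=m^{d_c}$ context cells, with the $P=m^{d_i}$ centers of the MC cells as contents.

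For a context cell $u$ with center $c$, take an optimal pair $(i,x)$ at $c$ and round $x$ to its cell center to obtain $a_u$. Assumption 1 holds with $\mu_u=\max\{0,f^*(c)-1/(2m)\}$, and $f^*\le\mu_u+1/m$ throughout the cell. By Theorem 2, the regret is
$$\tilde O\left(T/m+\sqrt{km^dT}+\sqrt{kN_\varepsilon m^{d_i}T}\right).$$
Take
$$m=\left\lfloor\min\left\{(T/k)^{\frac1{d+2}},\ \big(T/(kN_\varepsilon)\big)^{\frac1{d_i+2}}\right\}\right\rfloor.$$
If this is zero, the claimed bound exceeds $T$ and we take $m=1$. Changing one request changes the data of at most two cells, so two applications of Theorem 1 give the privacy claim. ∎

*Remark 3:* For $k=1$ the first term has the optimal exponent for a single trusted provider without privacy [19]. For $d_c\ge1$ the second term is of lower order in $T$. Treating all ENs as additional arms instead gives $N^{1/(d+2)}T^{(d+1)/(d+2)}$. The privacy claim here concerns the scores. It does not cover later recommendations made in the same context cell.

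## VII. Conclusion

When honest ENs maintain fixed service levels, the cost of finding them is paid once by the whole population of users. This remains true against colluding adaptive ENs, adversarial arrivals and malicious users, and under user-level joint differential privacy. We determined the minimax regret up to logarithmic factors and showed that arbitrary drift destroys the additive rate. The logarithmic factors are not optimized, and the algorithm has not been tested experimentally. We leave open the optimal rate without knowledge of $k$, and the case of a bounded number of unannounced changes in the honest levels.
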